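# Matching Cost Bounds for Top-k Identification with Biased Judges via Query Quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Shi, Shen, Ma and Jing characterize the cost of identifying the top $k$ models from biased judge scores and unbiased human labels. We give a short proof of their lower bound, their closed-form constant, and the attainability of that constant. The upper bound needs no convergence of sampling proportions. The estimated optimal design assigns each action a quota, the procedure stops once all quotas are filled, and adding up the quotas bounds the cost. One correction is necessary. On a ten-arm instance satisfying the stated assumptions, the published tracking step has expected cost $\Omega(\log^2(1/\delta))$, however ties are broken. Restricting that step to actions below quota gives the claimed optimal cost under the original assumptions.

## 1 Introduction

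An evaluator who ranks models with biased LLM judges must buy human labels to remove the bias. Xie et al. [13] study the total price in a Gaussian model. Their main theorem is Theorem 5, whose upper bound is restated as Theorem 7. It gives a lower bound $T^*\log(1/(2.4\delta))$, a closed form for $T^*$, and the claim that Profile Track-and-Stop attains $T^*$ as $\delta\to0$.

Most of the difficulty lies in the last claim. The usual argument shows that the sampling proportions converge and deduces the growth rate of the stopping statistic. In [13], this rests on a tracking property, equation (20), that is used without proof. Yet convergence is more than a cost bound requires. The estimated optimal design, scaled by the stopping threshold, is a list of query counts sufficient for stopping. This suggests a more direct question:

*Is it enough to query only actions whose counts fall short of the current list?*

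**Main results.** First, we prove the lower bound and the closed form exactly as stated in [13] (Theorem 2). Second, we show that, apart from forced exploration, any choice among actions on the list attains $T^*$ (Theorem 5). The assumptions, pilot, estimator, forced exploration and threshold are those of [13]. Third, we show that the claim is false for the unrestricted tracking step printed in [13] (Proposition 6). We therefore do not prove the theorem's last sentence verbatim, and no proof of it can exist.

**Roadmap.** Sections 3–5 give the model and statements. Appendices A and B contain the complete proof. Appendix C contains the counterexample, which the proof does not use.

## 2 Related Work

**Track-and-Stop analyses.** Garivier and Kaufmann [4] introduced the method. Jedra and Proutiere [6] treat linear models, and Kanarios et al. [7] treat sampling costs. All three prove convergence of the sampling proportions. Poiani et al. [11] obtain finite-confidence bounds for unit costs and bounded means, using cumulative tracking to compare the stopping statistic with a sum of plug-in values. Degenne and Serré [2] attain optimal sample counts in far more general models with a different algorithm. Our argument needs neither a tracking lemma nor a growth rate for the stopping statistic.

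**Sampling up to an estimated requirement.** The closest idea is the regret algorithm OSSB of Combes et al. [1]. It compares counts with a scaled plug-in solution of the program of Graves and Lai [5], and its analysis counts the resulting queries. We adapt that idea to fixed-confidence stopping with costs. Rules based on the ratio of count to target weight also appear in pure exploration [14, 10]. Bounding a stopping time through an integrable settling time is a known device; see Qin et al. [12].

**The judge-bias model.** Our profiling calculation condenses that of [13], and the union bound over count vectors comes from its Appendix B.1. The change of measure is due to Kaufmann et al. [8]. We include proofs of all three steps. Relative to [13], we remove the mixture martingale, dyadic peeling, continuity of the variance at singular designs, Berge's theorem, and tracking stability.

## 3 Problem Setup

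**Model and notation.** There are $N$ arms and $M$ judges. The unknown parameter is $\theta=(\mu,W)\in\mathbb R^N\times\mathbb R^{M\times r}$, of dimension $d=N+Mr$. The known feature matrix $\Phi$ has rows $\phi_i^\top$. Each arm $i$ offers two actions, with independent observations
$$
J_i:\ \mathcal N(\mu_i\mathbf 1+W\phi_i,\Sigma),\qquad h_i:\ \mathcal N(\mu_i,\sigma_h^2).
$$
Their prices are $c_J>0$ and $c_h\ge c_J$. Write $K=2N$ for the number of actions, $c$ for the price vector, and $\tau=\mathbf 1^\top\Sigma^{-1}\mathbf 1$. After $t$ queries the count vector is $n(t)$ and the cost is $C(t)=c^\top n(t)$. Allocations lie in $\Omega_c=\{\omega\ge0:c^\top\omega=1\}$.

For $n\in\mathbb R_+^K$ and a parameter difference $u=(m,U)$, put
$$
\|u\|_n^2=\sum_i\Big[n_{J_i}(m_i\mathbf 1+U\phi_i)^\top\Sigma^{-1}(m_i\mathbf 1+U\phi_i)+\frac{n_{h_i}m_i^2}{\sigma_h^2}\Big].
$$
Then $\frac12\|\theta-\lambda\|_n^2$ is the $n$-weighted sum of the per-query KL divergences between $\theta$ and $\lambda$. We write $|u|$ for the Euclidean norm.

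**Goal.** Fix $1\le k<N$. Let $\mathrm{bdry}(\mu)$ consist of the pairs $(p,q)$ with $p$ inside and $q$ outside the top-$k$ set, and put $\Delta_{pq}=\mu_p-\mu_q$. A procedure is $\delta$-PAC if, on every instance, it stops at an almost surely finite time $\tau_\delta$ and returns a wrong set with probability at most $\delta$. Let $\mathrm{Alt}(\theta)$ be the set of instances with a different top-$k$ set.

**Assumption 1.** $\Phi$ has rank $r$, the quantities $\Sigma\succ0$ and $\sigma_h^2>0$ are known, and instances have no tie across the top-$k$ boundary. As in [13], the matching upper bound also assumes a unique optimal allocation.

## 4 Matching Cost Complexity

### 4.1 The pair costs

For $n\in\mathbb R_+^K$, with the convention $0/0=0$, define
$$
A_i=\tau n_{J_i}+\frac{n_{h_i}}{\sigma_h^2},\qquad
G=\frac1\tau\sum_i\frac{n_{J_i}n_{h_i}/\sigma_h^2}{A_i}\phi_i\phi_i^\top,\qquad
b_{pq}=\frac{n_{J_p}}{A_p}\phi_p-\frac{n_{J_q}}{A_q}\phi_q,
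$$
$$
T^*_{pq}(n)=\frac2{\Delta_{pq}^2}\Big[\frac1{A_p}+\frac1{A_q}+b_{pq}^\top G^\dagger b_{pq}\Big].\tag{1}
$$
The value is $+\infty$ if $A_pA_q=0$ or $b_{pq}\notin\operatorname{range}G$.

### 4.2 The optimal rate

**Theorem 2 (Matching cost bounds).** *Under Assumption 1, every $\delta$-PAC procedure has*
$$
\mathbb E_\theta[C(\tau_\delta)]\ge T^*(\theta)\log\frac1{2.4\delta},\qquad
T^*(\theta)=\min_{\omega\in\Omega_c}\ \max_{(p,q)\in\mathrm{bdry}(\mu)}T^*_{pq}(\omega).\tag{2}
$$
*If the minimizer is unique, Algorithm 1 below achieves $\mathbb E_\theta[C(\tau_\delta)]/\log(1/\delta)\to T^*(\theta)$ as $\delta\to0$.*

### 4.3 Cheapest certificates

Define
$$
F(n,\theta)=\inf_{\lambda\in\mathrm{Alt}(\theta)}\tfrac12\|\theta-\lambda\|_n^2 .
$$
This function is nondecreasing and homogeneous of degree one in $n$. Call $n$ a *certificate* for $\theta$ if $F(n,\theta)\ge1$. Its cost is $c^\top n$.

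**Lemma 3 (Profiling).** *For every $n\ge0$, $F(n,\theta)=1/\max_{(p,q)\in\mathrm{bdry}(\mu)}T^*_{pq}(n)$.*

**Lemma 4 (Cheapest certificates).** *The minimum in (2) is finite and attained. The cheapest certificates for $\theta$ are the vectors $T^*(\theta)\omega$ with $\omega$ a minimizer. If $\theta_j\to\theta$ and $n_j$ is a cheapest certificate for $\theta_j$, then $(n_j)$ is bounded and all its limit points are cheapest certificates for $\theta$.*

## 5 Algorithm: Profile Track-and-Stop with Quotas

Let $\hat\theta_t$ be the maximum likelihood estimate and let $Z(t)=F(n(t),\hat\theta_t)$. We keep the threshold of [13]:
$$
\beta(t,\delta)=\frac d2+\sqrt{dx}+x,\qquad x=\log\frac{\pi^2}{6\delta}+(K+2)\log(t+1).\tag{3}
$$

**Algorithm 1.** As a pilot, query every $J_i$ once, and query $h_i$ once on each of $r$ arms with linearly independent features. Then, while $Z(t)<\beta(t,\delta)$:

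1. Compute an optimal allocation $\omega_t$ for $\hat\theta_t$, and the quota vector $Q(t)=\beta(t,\delta)\,T^*(\hat\theta_t)\,\omega_t$.
2. *Forced step.* If some action $b$ has $n_b(t)<\sqrt{C(t)/(Kc_b)}$, query an action minimizing $c_an_a(t)$.
3. *Tracking step.* Otherwise, **among the actions with $n_a(t)<Q_a(t)$**, query one minimizing
$$
\Big\|\frac{n(t)+e_a}{C(t)+c_a}-\omega_t\Big\|_\infty .\tag{4}
$$

On stopping, return the estimated top-$k$ set. Any measurable rule may break ties.

The bold restriction is the change from [13]. We also apply the stopping test directly after the pilot. An eligible action always exists, because filled quotas imply stopping:
$$
n(t)\ge Q(t)\quad\Longrightarrow\quad Z(t)\ge F(Q(t),\hat\theta_t)=\beta(t,\delta).
$$

**Theorem 5 (Expected cost).** *Algorithm 1 is $\delta$-PAC. If $\theta$ has a unique optimal allocation, then for each $\varepsilon>0$ there is $B<\infty$ such that*
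$$
\mathbb E_\theta[C(\tau_\delta)]\le(T^*(\theta)+\varepsilon)\log(1/\delta)+B\qquad\text{for all }\delta\in(0,1).
$$
*Both conclusions hold for any rule that selects an action below quota in step 3.*

For example, an action minimizing $n_a(t)/\omega_{t,a}$ over the support of $\omega_t$ is always below quota. The theorem thus also covers a tracking rule that does not involve $\delta$.

### 5.1 The unrestricted tracking step

**Proposition 6.** *Suppose step 3 minimizes (4) over all actions, as in [13]. There is an instance satisfying Assumption 1, with a unique optimal allocation, on which $\mathbb E_\theta[C(\tau_\delta)]=\Omega(\log^2(1/\delta))$ for every tie-breaking rule.*

The failure occurs when two expensive actions tie for the largest shortfall. Querying either one increases the other's shortfall more than a cheap query would, so (4) selects neither.

## 6 Discussion and Limitations

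**Uniqueness.** The proof bounds each count by its largest value over the cheapest certificates, and then adds these bounds. Uniqueness is used only to identify the sum with $T^*$. Without it, the same proof gives a leading constant of at most $KT^*$.

**Scope.** The constant $B$ is not explicit. We treat known features and covariance, as the main theorem of [13] does. We make no claim about its corollary on estimated inputs or its experiments.

## A Proof of the Lower Bound

### A.1 Profiling (Lemma 3)

The closure of $\mathrm{Alt}(\theta)$ consists of the parameters at which some boundary gap of $\theta$ has become nonpositive. Hence
$$
F(n,\theta)=\min_{(p,q)\in\mathrm{bdry}(\mu)}\ \inf\big\{\tfrac12\|(m,U)\|_n^2:\ m_p-m_q\ge\Delta_{pq}\big\}.
$$
Fix $m$ and $z=U^\top\Sigma^{-1}\mathbf 1$. By Cauchy–Schwarz,
$$
(m_i\mathbf 1+U\phi_i)^\top\Sigma^{-1}(m_i\mathbf 1+U\phi_i)\ge(\tau m_i+z^\top\phi_i)^2/\tau .
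$$
The matrix $U=\mathbf 1z^\top/\tau$ has this value of $z$ and gives equality for all $i$. Complete the square arm by arm, using the invertible substitution $y_i=m_i+(n_{J_i}/A_i)z^\top\phi_i$. This yields
$$
\min_{U:\,U^\top\Sigma^{-1}\mathbf 1=z}\|(m,U)\|_n^2=\sum_iA_iy_i^2+z^\top Gz,\qquad m_p-m_q=y_p-y_q-b_{pq}^\top z .
$$

For $H\succeq0$, $g\ne0$ and $\Delta>0$, consider $\inf\{v^\top Hv:g^\top v\ge\Delta\}$. If $g\in\operatorname{range}H$, it equals $\Delta^2/(g^\top H^\dagger g)$ by Cauchy–Schwarz, with equality for $v\propto H^\dagger g$. Otherwise a vector in $\ker H$ makes it zero. Taking $H=\operatorname{diag}(A_i)\oplus G$ and $g=(e_p-e_q,-b_{pq})$ shows that the infimum for the pair $(p,q)$ is $1/T^*_{pq}(n)$. ∎

### A.2 Cheapest certificates (Lemma 4)

The certificates form an intersection of closed half-spaces that excludes $0$. This set is nonempty, since a strictly positive $n$ has $G\succ0$ and hence $F(n,\theta)>0$. Prices are positive, so a cheapest certificate exists. For $\omega\in\Omega_c$, Lemma 3 says that $s\omega$ is a certificate exactly when its cost $s$ is at least $\max T^*_{pq}(\omega)$. The first two assertions follow.

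For large $j$, the instances $\theta_j$ and $\theta$ have the same boundary, and their squared gaps agree within a factor $\rho_j\ge1$ with $\rho_j\to1$. By (1), multiplication by $\rho_j$ turns a certificate for either instance into one for the other. Therefore $c^\top n_j\le\rho_jT^*(\theta)$, and $\rho_jn_j$ is a certificate for $\theta$. So $(n_j)$ is bounded, and each limit point is a certificate for $\theta$ of cost at most $T^*(\theta)$. ∎

### A.3 Change of measure

We may assume that $\delta<1/2.4$ and that the expected cost is finite. Put $n=\mathbb E_\theta[n(\tau_\delta)]$ and take $\lambda\in\mathrm{Alt}(\theta)$. By Wald's identity, the KL divergence between the laws of the stopped record under $\theta$ and $\lambda$ is $\frac12\|\theta-\lambda\|_n^2$.

The procedure returns the top-$k$ set of $\theta$ with probability at least $1-\delta$ under $\theta$, and at most $\delta$ under $\lambda$. Data processing gives
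$$
\tfrac12\|\theta-\lambda\|_n^2\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\log\frac1{2.4\delta},
$$
where the last, numerical, inequality is from [8]. Thus $n/\log(1/(2.4\delta))$ is a certificate. It costs at least $T^*(\theta)$, which proves (2). ∎

## B Proof of the Upper Bound

Sections B.1 and B.2 hold whatever is queried in the tracking steps.

### B.1 Forced exploration

A forced step that is triggered by $b$ and queries $a$ has
$$
c_an_a(t)\le c_bn_b(t)<\sqrt{c_hC(t)/K}.\tag{5}
$$

**Lemma 7.** *There is $\gamma>0$, depending only on the known inputs, such that $\|u\|_{n(t)}^2\ge\gamma\sqrt t\,|u|^2$ for all $u$ and all $t$ from the end of the pilot onward.*

*Proof.* The pilot form is positive definite. Indeed, if it vanishes at $(m,U)$, then $m_i=0$ and $U\phi_i=0$ on the $r$ anchored arms. This forces $U=0$ and then $m=0$. It therefore suffices to bound every count below by a constant times $\sqrt t$ for large $t$.

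Consider the last $\lceil t/2\rceil$ queries. If one of them was a tracking step, every count is at least $\sqrt{c_J\lfloor t/2\rfloor/(Kc_h)}$. Otherwise all were forced, and some action received at least $t/(2K)$ of them. That action had the least spending when it was last chosen, so every count is at least $(c_J/c_h)(t/(2K)-1)$. ∎

### B.2 One deviation bound

Draw an infinite sample for each action in advance. For an integer vector $n$ whose form $\|\cdot\|_n^2$ is positive definite, let $\hat\theta(n)$ be the maximum likelihood estimate from the first $n_a$ observations of each action $a$. This is Gaussian least squares with a fixed design, so $\|\hat\theta(n)-\theta\|_n^2\sim\chi_d^2$. Each $\hat\theta(n)$ has a density, so estimated qualities almost surely never tie.

For $t\ge N+r$, let $D_t$ be the maximum of $\frac12\|\hat\theta(n)-\theta\|_n^2$ over these vectors with $\sum_an_a=t$. There are at most $(t+1)^K$ of them. The chi-square bound $\mathbb P(\chi_d^2\ge d+2\sqrt{dx}+2x)\le e^{-x}$ for $x>0$ [9, Lemma 1] and a union bound give
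$$
\mathbb P\big(D_t\ge\beta(t,\alpha)\big)\le\frac{6\alpha}{\pi^2(t+1)^2},\qquad 0<\alpha<1.\tag{6}
$$

**Correctness.** If the algorithm stops at $t$ with a wrong answer, then $\theta\in\mathrm{Alt}(\hat\theta_t)$, so $\beta(t,\delta)\le Z(t)\le D_t$. Summing (6) with $\alpha=\delta$ bounds the error probability by $\delta$.

**Consistency.** Let $L$ be the supremum of the times $t$ with $D_t\ge\beta(t,1/t)$, or $0$ if there are none. Applying (6) with $\alpha=1/t$ gives
$$
\mathbb E[L]\le\sum_t t\cdot\frac6{\pi^2t(t+1)^2}\le1 .
$$
For $t>L$, Lemma 7 gives
$$
|\hat\theta_t-\theta|^2\le\frac{2\beta(t,1/t)}{\gamma\sqrt t}.\tag{7}
$$
The right side is deterministic and tends to zero.

### B.3 Adding up the quotas

Fix $\eta\in(0,1)$. Below, $B$ denotes deterministic constants that may depend on the instance and on $\eta$, but not on $t$ or $\delta$.

Let $\bar n_a$ be the largest $a$-coordinate of a cheapest certificate for $\theta$. By Lemma 4 and (7), there is a deterministic integer $t_\eta\ge N+r$ such that
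$$
Q_a(s)\le(\bar n_a+\eta)\beta(s,\delta)\qquad\text{for all }a\text{ and all }s\ge L+t_\eta .
$$

Take any finite $t\le\tau_\delta$. If $a$ has been queried, let $s<t$ be the time at which it was last selected, so that $n_a(t)=n_a(s)+1$. There are three cases.

- If $s<L+t_\eta$, then $n_a(t)\le L+t_\eta$.
- If the step was forced, then $n_a(s)\le B\sqrt{C(t)}$ by (5).
- Otherwise $n_a(s)<Q_a(s)\le(\bar n_a+\eta)\beta(t,\delta)$.

Multiply by $c_a$ and sum. With $T_\eta=\sum_ac_a(\bar n_a+\eta)$, we obtain
$$
C(t)\le T_\eta\,\beta(t,\delta)+B\big(1+L+\sqrt{C(t)}\big).
$$
In (3), use $\sqrt{dx}\le\eta x+d/(4\eta)$ and $\log(t+1)\le\sqrt{C(t)/c_J}$. These give
$$
\beta(t,\delta)\le(1+\eta)\log(1/\delta)+B\big(1+\sqrt{C(t)}\big).
$$
Since $B\sqrt C\le\eta C+B^2/(4\eta)$, it follows that
$$
(1-\eta)\,C(t)\le(1+\eta)\,T_\eta\log(1/\delta)+B(1+L).\tag{8}
$$

The right side is almost surely finite and does not depend on $t$. Hence the algorithm stops on every instance, and by Section B.2 it is $\delta$-PAC.

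If the optimal allocation is unique, then $\bar n$ is the cheapest certificate, so $T_\eta\to T^*(\theta)$ as $\eta\to0$. Put $t=\tau_\delta$ in (8), take expectations using $\mathbb E[L]\le1$, and choose $\eta$ small. This proves Theorem 5 and completes Theorem 2. ∎

## C Failure of Unrestricted Tracking

We prove Proposition 6. Take $N=10$, $r=8$, $M=k=1$, $c_J=1$, $c_h=2$, $\sigma_h=1$ and $\Sigma=\xi^2$, where $\xi=10^{-3}$. The features are
$$
\phi_i=e_i\ \ (i\le8),\qquad\phi_9=v=(\tfrac14,\tfrac14,\xi,\dots,\xi)^\top,\qquad\phi_{10}=0 .
$$
Let $W=0$, $\mu_9=R$, $\mu_{10}=0$ and $\mu_i=-R^2$ for $i\le8$, where $R$ is a large constant.

### C.1 The target is constant

We first optimize the pair $(9,10)$ by Elfving's argument [3]. Let $\sigma_a$ be the standard deviation of action $a$. By Section A.1 and the Gauss–Markov theorem, the bracket in (1) is the minimum of $\sum_a\zeta_a^2\sigma_a^2/\omega_a$ over coefficient vectors $\zeta$ of unbiased linear estimators of $\mu_9-\mu_{10}$. These vectors are, for real $x$ and $y$,
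$$
\zeta_{J_9}=x,\quad\zeta_{h_9}=1-x,\quad\zeta_{J_{10}}=-y,\quad\zeta_{h_{10}}=y-1,\quad\zeta_{h_i}=-\zeta_{J_i}=v_ix\ \ (i\le8).
$$
On $\Omega_c$, Cauchy–Schwarz bounds the variance below by $S^2$, where
$$
S=\sum_a|\zeta_a|\sigma_a\sqrt{c_a}=\big(\xi+(\xi+\sqrt2)\|v\|_1\big)|x|+\sqrt2\,|1-x|+\xi|y|+\sqrt2\,|1-y| .
$$
Equality holds exactly when $\omega_a=|\zeta_a|\sigma_a/(S\sqrt{c_a})$. The coefficients of $|x|$ and $|y|$ are below $\sqrt2$, so $S$ has its unique minimum at $x=y=1$, where $S<0.72$.

The pair therefore has a unique optimal allocation $\omega^\circ$, and
$$
w:=\omega^\circ_{h_1}=\omega^\circ_{h_2}=\frac1{4\sqrt2\,S}>0.24 .
$$
Every other weight is at most $1-4w<0.04$. All pair costs are finite at $\omega^\circ$, since every $A_i$ is positive and $G\succ0$.

Let $E$ be the event that $D_t<\beta(t,1/2)$ for all $t$. By (6), $\mathbb P(E)\ge1/2$. On $E$, Lemma 7 bounds $|\hat\theta_t-\theta|$ by a constant independent of $t$ and $R$. For large $R$, arm 9 thus always leads, its estimated gap to arm 10 is at most $2R$, and its other estimated gaps are at least $R^2$.

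The pair $(9,10)$ is then the costliest at $\omega^\circ$, which makes $\omega^\circ$ the unique minimizer in (2). This applies to $\theta$ itself and, on $E$, to every $\hat\theta_t$. From now on we work on $E$, where $\omega_t=\omega^\circ$ throughout.

### C.2 Tracking never queries a human

We argue by induction over tracking steps. Suppose all earlier ones selected judge actions, and let $C$ be the current cost. By (5), a human action is forced only when its count is below $\sqrt{C/40}$. A tracking step requires every human count to be at least that large. So all ten human counts equal $\ell=\lceil\sqrt{C/40}\rceil$, and $C\ge20\ell$.

We also include in the induction the following inequality, just before and just after each tracking step:
$$
n_b+\ell\le(\omega_b^\circ+w)\,C\qquad\text{for every judge action }b.\tag{9}
$$

First we check (9) before the step. If the last query to $b$ was forced or belonged to the pilot, then $n_b\le C/20+1$, so $n_b+\ell\le0.15\,C$. Otherwise $n_b$ has not changed since the end of the preceding tracking step, when (9) held. Each unit increase of $\ell$ since then has cost at least $20$, and so has raised the right side by at least $20w>1$.

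Now evaluate (4) at a least-queried judge action.

- The coordinates $h_1$ and $h_2$ fall short of their targets by $w-\ell/(C+1)>0.19$.
- Every other shortfall is below $0.04$.
- The queried action and all human actions have proportions at most $0.15$.
- By (9), every other judge action exceeds its target by at most $w-\ell/(C+1)$.

The score is therefore $w-\ell/(C+1)$. A human query leaves at least one of $h_1,h_2$ unchanged, so its score is at least $w-\ell/(C+2)$, which is strictly larger. Hence every minimizer is a judge action. Its score is at most $w-\ell/(C+1)$, which gives (9) after the step and closes the induction.

In particular $n_{h_1}/C\to0$ although its target is constantly $w$, so property (20) of [13] fails.

### C.3 The resulting cost

Every human count is at most $\lceil\sqrt{C/40}\rceil\le\sqrt C$ at all times after the pilot. The direction $u=(\Phi e_1,-e_1^\top)$ changes no judge mean, so
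$$
\|u\|_{n(t)}^2=n_{h_1}(t)+n_{h_9}(t)/16\le2\sqrt{C(t)} .
$$
Subtracting $8Ru$ from $\hat\theta_t$ lowers the gap between arms 9 and 10 by $2R$, and so reaches the closure of $\mathrm{Alt}(\hat\theta_t)$. Thus $Z(t)\le64R^2\sqrt{C(t)}$ on $E$. Stopping requires $Z(t)\ge\log(1/\delta)$, and therefore
$$
\mathbb E_\theta[C(\tau_\delta)]\ge\frac12\Big(\frac{\log(1/\delta)}{64R^2}\Big)^2 .\qquad∎
$$
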